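# Average marginal effects in factor models with nonparametric loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the factor model for potential outcomes of Beyhum (2024), leaving unspecified how the loadings depend on the continuous treatment. We construct estimators of the unit-specific, time-specific and overall average marginal effects and derive their asymptotic distributions under serial dependence. The conditions involve one smoothness index $\nu\in[1,2)$. With $N$ units and $T$ dates, parametric rates obtain for the unit-specific effect when $\nu>3/2$ and for the time-specific effect when $N=o(T^{2\nu/3})$. Lower bounds show that both conditions are sharp. With a large auxiliary panel, the overall effect only requires $\nu>1$, whatever the limit of $N/T$. For the unit-specific effect, the auxiliary panel can have a fixed size if it splits into two groups with uncorrelated errors.

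## 1 Introduction

We want to measure how an outcome responds to a continuous treatment when both are driven by latent common shocks. Unit $i\in[N]$ receives treatment $d_{it}$ at date $t\in[T]$, and we observe $y_{it}=y_{it}(d_{it})$. As in Beyhum (2024), the treatment acts on the loadings of a factor model for the potential outcomes:
$$y_{it}(d)=\lambda_{*i}(d)^\top f_t+\alpha_i(d)^\top c_{it}+u_{it}=\theta_i(d)^\top w_{it}+u_{it}.\tag{1}$$
Here $f_t\in\mathbb R^R$ is latent, $c_{it}$ contains observed controls and $w_{it}=(f_t^\top,c_{it}^\top)^\top$. Information on the factors comes from an auxiliary panel
$$x_{\ell t}=\lambda_\ell^\top f_t+e_{\ell t},\qquad \ell\in[L].\tag{2}$$
The targets are the unit-specific, time-specific and overall average marginal effects (AMEs)
$$\Delta_i=\mathbb E_t[\theta_i'(d_{it})^\top w_{it}],\qquad \Delta_t=\mathbb E_i[\theta_i'(d_{it})^\top w_{it}],\qquad \Delta=\mathbb E[\Delta_i],$$
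where $\mathbb E_t$ averages over dates and $\mathbb E_i$ over units.

Theorems 1 and 2 of Beyhum (2024) give asymptotically normal estimators of these parameters. They assume that $\alpha_i$ is constant and that $\lambda_{*i}$ is a combination of a fixed number of known functions, and the estimators are generally inconsistent otherwise. The nonparametric case is mentioned there but not treated. The theorems also require $\sqrt T/L\to0$ and, in large panels, $N=O(T)$.

**Contributions.** We let $\theta_i$ be an unknown function, different for each unit. Two numbers govern the results. The first is $\nu=s_1+s_2-1$, where $s_1$ is the smoothness of $\theta_i$ and $s_2$ is that of the treatment density multiplied by $\mathbb E[w_{it}\mid d_{it}=\cdot\,]$. The second, $\kappa$, measures how correlated the errors of two groups $A$ and $B$ of auxiliary series are with each other and with the rest of the model. It is $O(1/L)$ in an approximate factor model, and it can be zero with only $L=2R$ series. The rate conditions compare as follows.

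| | Beyhum (2024), parametric loadings | This paper, nonparametric loadings |
|---|---|---|
| All AMEs | $\sqrt T/L\to0$ | $\sqrt T\kappa\to0$ |
| $\Delta_i$ | no further condition | $\nu>3/2$ |
| $\Delta_t$ | $N=O(T)$ | $N=o(T^{2\nu/3})$ and $\sqrt N\kappa\to0$ |
| $\Delta$ | $N=O(T)$ | any polynomial $N$, and $\nu>1$ ($\nu>3/2$ if $A$ has fewer than $\sqrt T$ series) |

We show that the conditions $\nu>3/2$ and $N=o(T^{2\nu/3})$ cannot be weakened, boundary cases aside, and we obtain the minimax rate for $\Delta_i$. The three AMEs thus have different smoothness requirements. We also show that, with parametric loadings, the restriction on $N/T$ can be removed for $\Delta_t$ too.

Our regularity conditions differ from the high-level ones of Beyhum (2024). We assume mixing and impose moment restrictions conditionally on the treatment. In the nonparametric case, the treatment needs a density that vanishes at the ends of its support.

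**Related literature.** Bai and Wang (2026) let a binary intervention shift the loadings. Chernozhukov et al. (2019) allow low-rank slopes in a model that is linear in the treatment. Juodis and Weidner (2026) impose no functional form, but they estimate a variance-weighted effect and do not derive a limiting distribution.

The condition $\sqrt T/L\to0$ comes from Bai and Ng (2006). Gonçalves and Perron (2014) and Jiang et al. (2025) study the bias that appears in linear regressions when such conditions fail. Instrumenting one group of indicators by another goes back at least to Madansky (1964) and underlies proximal causal inference (Miao et al. 2018). Cai et al. (2006) estimate varying coefficients with observed instruments. Our factor estimates are diversified projections in the sense of Fan and Liao (2022).

We also borrow from work on average derivatives and related functionals with observed regressors and independent data (Powell et al. 1989, Newey and Stoker 1993). That two smoothness indices add up in the bias is due to Newey (1994), and the quadratic variance term is studied by Cattaneo et al. (2014). Using many folds follows Newey and Robins (2018). Our bias correction is a recursive form of the expansion of an inverse Gram matrix in Mukherjee et al. (2017). Klyne and Shah (2023) differentiate a nonsmooth fit after smoothing it. The lower bounds use the random-sign method of Bickel and Ritov (1988) and Robins et al. (2009). These papers do not cover latent regressors or averages over units that each have their own regression function.

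**Outline.** Section 2 defines the estimators and Section 3 contains the theory. Section 4 treats parametric loadings and Section 5 concludes. Proofs are in the Appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm and $*$ for convolution. Primes denote derivatives. The constants in $\lesssim$ and $\asymp$ depend only on the constants in the assumptions, the dimension of $w_{it}$ and the fixed tuning choices.

## 2 Estimation

Fix $\delta\in(0,1/10)$, an integer $Q\ge2/\delta$ and a symmetric, continuously differentiable density $K$ supported on $[-1,1]$. Let $K_h=K(\cdot/h)/h$ and $J=\lceil T^{1-2\delta}\rceil$. Take $Q+3$ blocks of $n=\lfloor T/(Q+3)\rfloor-\lceil\sqrt T\rceil$ consecutive dates, separated by gaps of $\lceil\sqrt T\rceil$ dates. We call them folds and label them $\mathcal T_{-1},\mathcal T_0,\dots,\mathcal T_{Q+1}$. The average over $\mathcal T_k$ is $\mathbb P_k$.

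We first estimate the factors twice. Choose $A,B\subset[L]$, which may be disjoint or equal, and let $x_{St}=(x_{\ell t})_{\ell\in S}$. Let $\widehat U_A$ and $\widehat U_B$ contain the $R$ leading left and right singular vectors of
$$\widehat C=(|A||B|)^{-1/2}\,\mathbb P_{-1}[x_{At}x_{Bt}^\top].$$
For $S\in\{A,B\}$, let $\widehat\omega_{S\ell}$ be row $\ell$ of $\sqrt{|S|}\,\widehat U_S$, projected on the centered ball of a fixed radius $\varpi>0$. Set
$$\widehat f_t^S=\frac1{|S|}\sum_{\ell\in S}\widehat\omega_{S\ell}x_{\ell t},\qquad \widehat w_{it}^S=(\widehat f_t^{S\top},c_{it}^\top)^\top.\tag{3}$$

Next, we fit a step function for each unit. For $j<J$, let $\xi_{ij}$ be the $\lfloor jn/J\rfloor$th order statistic of $\{d_{it}:t\in\mathcal T_{-1}\}$. With $\xi_{i0}=-\infty$ and $\xi_{iJ}=\infty$, the bins are $I_{ij}=(\xi_{i,j-1},\xi_{ij}]$. Compute
$$\widetilde M_{ij}=\mathbb P_0\big[1\{d_{it}\in I_{ij},\ \|\widehat w^A_{it}\|\|\widehat w^B_{it}\|\le T^\delta\}\,\widehat w_{it}^B\widehat w_{it}^{A\top}\big].\tag{4}$$
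Starting from $\widehat\theta_{ij}^{(0)}=0$, iterate for $k=1,\dots,Q$:
$$\widehat\theta_{ij}^{(k)}=\widehat\theta_{ij}^{(k-1)}+\widetilde M_{ij}^{-1}\,\mathbb P_k\big[1\{d_{it}\in I_{ij}\}\,\widehat w_{it}^B\big(y_{it}-\widehat w_{it}^{A\top}\widehat\theta_{ij}^{(k-1)}\big)\big].\tag{5}$$
A generalized inverse is used if needed. The bins are narrow so that a step function approximates $\theta_i$ well. Each then holds few observations, and an ordinary instrumental variables fit could be too biased. The recursion shrinks the bias geometrically.

With $\widehat\theta_{ij}=\widehat\theta_{ij}^{(Q)}$, we estimate the derivative by smoothing the jumps:
$$\widehat g_i(d)=\sum_{j=1}^{J-1}(\widehat\theta_{i,j+1}-\widehat\theta_{ij})K_h(d-\xi_{ij}).\tag{6}$$

**Algorithm 1.**

1. For each of the $Q+3$ cyclic relabelings of the folds, compute (3)–(6).
2. Let $\widehat\Delta_i$ be the mean of $\mathbb P_{Q+1}[\widehat g_i(d_{it})^\top\widehat w^A_{it}]$ over the relabelings.
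3. Let $\widehat\Delta_t=N^{-1}\sum_i\widehat g_i(d_{it})^\top\widehat w^A_{it}$, using the relabeling in which $\mathcal T_{Q+1}$ is the fold closest to $t$.
4. Let $\widehat\Delta=N^{-1}\sum_i\widehat\Delta_i$.

## 3 Theory

We let $T\to\infty$, while $L$ may be fixed or growing. The number of factors is fixed and known. In statements on limiting distributions, $\theta_i$ and the law of $(d_{it},w_{it},u_{it})$ do not change with $T$.

### 3.1 Assumptions

#### 3.1.1 Assumptions on a single unit

Let $e_t=(e_{\ell t})_{\ell\in[L]}$, and let $C$ be a constant.

**Assumption 1.**

(i) $\|\lambda_\ell\|\le C$, and $\Sigma_S=|S|^{-1}\sum_{\ell\in S}\lambda_\ell\lambda_\ell^\top\succeq I/C$ for $S\in\{A,B\}$.

(ii) For a number $\kappa\ge0$, almost surely,
$$\sum_{\ell\in A,k\in B}\frac{|\mathbb E[e_{\ell t}e_{kt}\mid d_{it}]|}{|A||B|}+\sum_{\ell\in A}\frac{\|\mathbb E[e_{\ell t}(1,w_{it}^\top)\mid d_{it}]\|}{|A|}+\sum_{\ell\in B}\frac{\|\mathbb E[e_{\ell t}(u_{it},w_{it}^\top)\mid d_{it}]\|}{|B|}\le\kappa .$$

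Suppose that the conditional second moments of the errors have bounded absolute row sums, and that only finitely many errors are related to $(d_{it},c_{it},u_{it})$. Then $A=B=[L]$ gives $\kappa=O(1/L)$, which is the usual approximate factor setting. If the conditional moments in (ii) vanish for two disjoint groups, then $\kappa=0$, whatever the correlation within each group.

**Assumption 2.**

(i) The process $(d_{it},w_{it},u_{it},e_t)_t$ is strictly stationary. Its maximal correlation and absolute regularity coefficients satisfy $\rho(k)\le Ce^{-k/C}$ and $\beta(k)\le T^Ce^{-k/C}$.

(ii) $\mathbb E[\|w_{it}\|^6+u_{it}^6+e_{\ell t}^6\mid d_{it}]\le C$ for all $\ell$.

(iii) $\mathbb E[w_{it}u_{it}\mid d_{it}]=0$.

(iv) $\Gamma_i(x)=\mathbb E[w_{it}w_{it}^\top\mid d_{it}=x]\succeq I/C$.

The factor $T^C$ accommodates the growing dimension. Exogeneity is only contemporaneous, so the treatment may react to past outcomes.

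**Assumption 3.** Let $s_1,s_2\ge1$ and $\nu=s_1+s_2-1<2$.

(i) The treatment has a density $p_i$ that is absolutely continuous on $\mathbb R$, vanishes outside $[0,1]$ and satisfies $\int|p_i'/p_i|^3p_i\le C$.

(ii) $\theta_i$ extends to a $C$-Lipschitz function vanishing outside $[-1,2]$, with $\|\theta_i'(\cdot+z)-\theta_i'\|_{L^2}\le C|z|^{s_1-1}$ for all $z$.

(iii) The function $m_i(x)=p_i(x)\mathbb E[w_{it}\mid d_{it}=x]$ is *admissible*. We call $m$ admissible if it is absolutely continuous, $\|m\|\le Cp_i$, $\int\|m'/p_i\|^3p_i\le C$ and $\|m'(\cdot+z)-m'\|_{L^2}\le C|z|^{s_2-1}$ for all $z$.

Lipschitz loadings have $s_1=1$, and piecewise smooth loadings with kinks have $s_1=3/2$. Twice continuously differentiable loadings allow every $\nu<2$. No smoothness is required of $\Gamma_i$. Some boundary condition such as (i) is needed for $\sqrt T$-estimation (Newey and Stoker 1993). For instance, if $d_{it}$ is uniform and $w_{it}=1$, then $\Delta_i=\theta_i(1)-\theta_i(0)$ is a difference of point values.

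**Assumption 4.** $Jh^3\le1$, $Jh^2\to\infty$ and $\kappa\le h$.

The last condition holds for large $T$ whenever $\sqrt T\kappa\to0$.

#### 3.1.2 Assumptions on large panels

**Assumption 5.** $N\to\infty$ and $N\le T^C$. The units have i.i.d. types $\tau_i$ with a fixed law. Conditionally on all types, the following holds.

(i) $\theta_i$ and the law of $(d_{it},w_{it},u_{it})$ depend only on $\tau_i$. Assumptions 1–3 hold for every unit with the same constants and $\kappa$. Assumption 2(i) holds for the process that stacks all units.

(ii) The vector $u_t=(u_{it})_i$ satisfies $\|\mathbb E[u_tu_t^\top\mid(d_{it},w_{it})_i,e_t]\|_{\rm op}\le C$.

(iii) $\mathbb E[(a^\top e_t)^4\mid d_{it}]\le C\|a\|^4$ for all $i$ and $a\in\mathbb R^L$.

The next assumption is used only for $\Delta_t$, which it identifies with $\mathbb E[\theta_i'(d_{it})^\top w_{it}\mid f_t]$.

**Assumption 6.** There is a fixed finite function $C(\cdot)\ge1$ such that the following holds.

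(i) Given $f_t$, the triples $(\tau_i,d_{it},c_{it})$ are i.i.d. Also, $\|\mathbb E[e_te_t^\top\mid f_t,(\tau_i)_i]\|_{\rm op}\le C(f_t)$.

(ii) Given $(\tau_i,f_t)$, the treatment has a density $p_{it}$ with
$$p_{it}(x)\,\mathbb E[1+\|w_{it}\|^2\mid d_{it}=x,\tau_i,f_t]\le C(f_t)p_i(x).$$
Moreover, $m_{it}/C(f_t)$ is admissible, where $m_{it}(x)=p_{it}(x)\mathbb E[w_{it}\mid d_{it}=x,\tau_i,f_t]$.

### 3.2 Asymptotic distributions

The bias of the estimators is of order at most
$$b_T=h^\nu+J^{-2/3}+\kappa,$$
and $J^{-2/3}=o(T^{-1/2})$ because $\delta<1/10$. To describe the noise in the estimated factors, let $\pi_{S\ell}=\min(1,\varpi/\|\Sigma_S^{-1/2}\lambda_\ell\|)$ and
$$\mu_{S\ell}=\Big(\frac1{|S|}\sum_{k\in S}\pi_{Sk}\lambda_k\lambda_k^\top\Big)^{-1}\pi_{S\ell}\lambda_\ell,\qquad \varepsilon_t^S=\frac1{|S|}\sum_{\ell\in S}\mu_{S\ell}e_{\ell t}.$$
We pad $\varepsilon_t^S$ with zeros to the dimension of $w_{it}$. For large $\varpi$, all $\pi_{S\ell}$ equal one and $\varepsilon_t^S$ is the leading error term of principal components.

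Let $r_i=-\Gamma_i^{-1}m_i'/p_i$, and let $\psi_{it}$ be the centered version of
$$\theta_i'(d_{it})^\top(w_{it}+\varepsilon_t^A)+r_i(d_{it})^\top(w_{it}+\varepsilon^B_t)\big(u_{it}-\theta_i(d_{it})^\top\varepsilon_t^A\big).\tag{7}$$
Its long-run variance is $\sigma_i^2$.

**Theorem 1.** *Let Assumptions 1–4 hold.*

*(i) Uniformly over the models satisfying them,*
$$\widehat\Delta_i-\Delta_i=O_P\big(T^{-1/2}+(T^2h^3)^{-1/2}+b_T\big).$$

*(ii) If $Th^3\to\infty$ and $\sqrt Tb_T\to0$, then*
$$\sqrt T(\widehat\Delta_i-\Delta_i)=\frac1{\sqrt T}\sum_{t=1}^T\psi_{it}+o_P(1),$$
*and $\sqrt T(\widehat\Delta_i-\Delta_i)/\sigma_i\xrightarrow{d}\mathcal N(0,1)$ provided that $\liminf\sigma_i>0$.*

*(iii) If, in addition, $\mathbb E[\|\varepsilon_t^A\|^2+\|\varepsilon_t^B\|^2]\to0$, then $\psi_{it}$ can be replaced by $\theta_i'(d_{it})^\top w_{it}-\Delta_i+r_i(d_{it})^\top w_{it}u_{it}$.*

When $\sqrt T\kappa\to0$, the single choice $h=T^{-1/3}\log T$ satisfies the conditions of (ii) for every $\nu>3/2$. Part (iii) gives the distribution that we would obtain with observed factors. If $\kappa=0$ and $\|\mathbb E[e_te_t^\top]\|_{\rm op}\le C$, it applies however slowly $|A|$ and $|B|$ diverge.

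For panels, let $\bar g_t=\mathbb E[\theta_i'(d_{it})\mid f_t]$ and $\sigma_t^2={\rm var}(\theta_i'(d_{it})^\top w_{it}\mid f_t)$. Center each $\psi_{it}$ given the types, and let $\Omega$ be the long-run variance of $\bar\psi_t=N^{-1}\sum_i\psi_{it}$ given the types.

**Theorem 2.** *Let Assumptions 1–5 hold and $\sqrt T\kappa\to0$.*

*(i) If Assumption 6 holds, $Th^3\to\infty$ and $\sqrt Nb_T\to0$, then*
$$\widehat\Delta_t-\Delta_t=\frac1N\sum_{i=1}^N\big(\theta_i'(d_{it})^\top w_{it}-\Delta_t\big)+\bar g_t^\top\varepsilon_t^A+o_P\big(N^{-1/2}+|A|^{-1/2}\big).$$
*In particular, $\sqrt N(\widehat\Delta_t-\Delta_t)/\sigma_t\xrightarrow{d}\mathcal N(0,1)$ if $N/|A|\to0$ and $\sigma_t>0$ almost surely.*

*(ii) If $|A|Th^3\to\infty$ and $\sqrt Tb_T\to0$, then*
$$\widehat\Delta-\Delta=\frac1N\sum_{i=1}^N(\Delta_i-\Delta)+\frac1T\sum_{t=1}^T\bar\psi_t+o_P\big(N^{-1/2}+T^{-1/2}\big).$$
*If $\Omega$ converges in probability to a constant $\omega^2$ and $V={\rm var}(\Delta_i)/N+\omega^2/T$ is of exact order $1/N+1/T$, then $(\widehat\Delta-\Delta)/\sqrt V\xrightarrow{d}\mathcal N(0,1)$.*

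The conditions of (i) can be met whenever $N=o(T^{2\nu/3})$ and $\sqrt N\kappa\to0$: take $\delta\le(2-\nu)/4$ and let $T^{1/3}h$ diverge slowly enough. The two leading terms correspond to those in Theorem 2(i) of Beyhum (2024). When $N\asymp|A|$, normality follows if one assumes, as is done there, that they are independent and satisfy central limit theorems.

The conditions of (ii) can be met for every $\nu>1$ when $|A|\ge\sqrt T$: take $\delta<(\nu-1)/(4\nu)$ and $h=T^{-1/2+2\delta}$. If $\nu>3/2$, then $h=T^{-1/3}\log T$ works for any $|A|$.

### 3.3 Estimation of the variance

Subseries (Carlstein 1986) spare us from estimating $r_i$. Let $G\to\infty$ with $G\le\log T$, and cut the sample into $G$ consecutive pieces of length $T_1=\lfloor T/G\rfloor$. Run Algorithm 1 on each piece, with tuning that satisfies the conditions of the relevant theorem at sample size $T_1$.

Let $\widehat\sigma_i^2$ and $\widehat\Omega$ be $T_1$ times the sample variances of the $G$ estimates of $\Delta_i$ and $\Delta$. Let $\widehat V=\widehat{\rm var}(\widehat\Delta_i)/N+\widehat\Omega/T$, where $\widehat{\rm var}$ is the sample variance across units. Finally, let $\widehat\sigma_t^2=\widehat{\rm var}(\widehat g_i(d_{it})^\top\widehat w^A_{it})$.

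**Proposition 1.** *The three normal limits in Theorems 1 and 2 remain valid when $\sigma_i$, $\sigma_t$ and $V$ are replaced by $\widehat\sigma_i$, $\widehat\sigma_t$ and $\widehat V$.*

### 3.4 Lower bounds

**Theorem 3.** *Let $C$ be large enough. Consider serially independent models with one factor and no controls. There is $c>0$ such that the following holds for all large $T$ and all $L,A,B$.*

*(i) For every $\kappa\in[0,1]$, with the supremum over models satisfying Assumptions 1–3,*
$$\inf_{\widetilde\Delta_i}\sup\ \mathbb P\Big(|\widetilde\Delta_i-\Delta_i|\ge c\big(T^{-1/2}+T^{-2\nu/(2\nu+3)}+\kappa\big)\Big)\ge\frac14.$$

*(ii) For every $N\le T^4$, with the supremum over models satisfying Assumptions 5 and 6 with $\kappa=0$, $C(\cdot)\le C$ and $\mathbb P(f_t=2)>0$,*
$$\inf_{\widetilde\Delta_t}\sup\ \mathbb P\Big(|\widetilde\Delta_t-\Delta_t|\ge c\,(NT)^{-\nu/(2\nu+3)}\ \Big|\ f_t=2\Big)\ge\frac14.$$

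For $\kappa\le T^{-2/5}$, Theorem 1(i) with $h=\min(T^{-1/3},T^{-2/(2\nu+3)})$ attains the rate in (i), which is therefore minimax. Uniform $\sqrt T$-consistency is possible if and only if $\nu\ge3/2$ and $\sqrt T\kappa=O(1)$.

The rate in (ii) is of larger order than $N^{-1/2}$ exactly when $N/T^{2\nu/3}\to\infty$. This bound concerns accuracy given the state of the economy at date $t$, which may be a rare one. Under serial independence, the bounds behind Theorem 2(i) also hold given $f_t$ (see Appendix D). The threshold $T^{2\nu/3}$ is sharp in this conditional sense.

## 4 Extensions

**Parametric loadings.** The method also relaxes the rate conditions within the model of Beyhum (2024). Suppose that $\theta_i(d)^\top w_{it}=\gamma_i^\top\mathbf w_{it}(d)$, where
$$\mathbf w_{it}(d)=(\varphi(d)^\top\otimes f_t^\top,c_{it}^\top)^\top$$
and $\varphi$ is a known vector of fixed length. Write $\mathbf w_{it}=\mathbf w_{it}(d_{it})$ and $\mathbf z_{it}=\mathbf w_{it}'(d_{it})$. Assume that $\|\gamma_i\|$, $\|\varphi(d_{it})\|$ and $\|\varphi'(d_{it})\|$ are at most $C$, and that $\mathbb E[\mathbf w_{it}\mathbf w_{it}^\top]\succeq I/C$ for each unit.

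Run (4) and (5) with a single bin and regressors $\widehat{\mathbf w}^S_{it}$ built from $\widehat f_t^S$. Let $\widehat g_i$ be the derivative of the fitted loadings. Take $Q\ge2/\delta$ large enough that $NT^{-Q\delta}\to0$.

**Proposition 2.** *In this model, drop Assumptions 2(iv), 3, 4 and 6(ii). The conclusions of Theorems 1(ii) and 2 hold with all conditions on $h$ and $b_T$ replaced by $\sqrt T\kappa\to0$ and, for $\Delta_t$, $\sqrt N\kappa\to0$. In (7), $r_i(d_{it})^\top(w_{it}+\varepsilon_t^B)$ becomes $\mathbb E_t[\mathbf z_{it}]^\top\mathbb E_t[\mathbf w_{it}\mathbf w_{it}^\top]^{-1}\mathbf w^B_{it}$, where $\mathbf w_{it}^B$ is built from $f_t+\varepsilon_t^B$.*

Thus $N$ can be any power of $T$, and $L$ can stay fixed for $\Delta_i$ and $\Delta$ when $\kappa=0$.

## 5 Conclusion

Inference on AMEs in a factor model does not require a parametric form for the loadings. We have determined the smoothness needed for the unit-specific effect and, for $\nu<2$, the largest cross-section for which the time-specific effect can be estimated at rate $\sqrt N$. Two questions remain. For $\nu\ge2$, our result on $\Delta_t$ covers $N\le T^a$ for each $a<4/3$, and we do not know the sharp range. Also, the estimator uses many folds to keep the proofs tractable, and we have not studied its finite sample behavior. Short samples would call for a version with less splitting.

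# Appendix

## A Preliminaries

We use two known results. First, let $Y_t$ be a centered function of the date-$t$ variables. Under geometric $\rho$-mixing, Theorem 1.1 of Shao (1995) gives, for each fixed $q\ge2$,
$$\mathbb E\Big|\sum_{t=1}^nY_t\Big|^q\lesssim(n\mathbb EY_t^2)^{q/2}+n\mathbb E|Y_t|^q.\tag{A.1}$$
For $q=2$ this follows from $\sum_k\rho(k)<\infty$ and holds for any set of $n$ dates.

Second, by the coupling lemma of Berbee (1979), blocks of data that are at least $k$ dates apart can be replaced by independent blocks with the same marginal laws. The two versions differ with probability at most $\beta(k)$ times the number of blocks. For $k\ge\lfloor\sqrt T/2\rfloor$, this probability is $O(1/T)$. We therefore treat the folds as independent.

We write $P$ for the expectation over a new observation, with estimated quantities held fixed, and $\mathbb G_k=\mathbb P_k-P$. We write $Y=O_2(a_T)$ if, outside an event of probability $O(1/T)$, $Y$ equals a variable with second moment $O(a_T^2)$. The symbol $o_2$ is defined similarly. We drop the indices $i$ and $t$ where possible and take $T$ large.

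**Lemma A.1.** *Let $Y_t$ be as above, possibly depending on $T$, with $\mathbb E|Y_t|^3\lesssim1$ and long-run variance $\sigma^2$. Then $\mathbb E\exp({\rm i}xT^{-1/2}\sum_{t\le T}Y_t)-\exp(-x^2\sigma^2/2)\to0$, uniformly over such processes and bounded $x$.*

*Proof.* Use blocks of length $b=\lfloor T^{3/4}\rfloor$ separated by $\lceil\sqrt T\rceil$ dates. The $O(T^{3/4})$ remaining dates are negligible by (A.1). The $O(T^{1/4})$ block sums can be taken independent by coupling. Each has variance $b\sigma^2+O(1)$ and, by (A.1), third absolute moment $O(b^{3/2})$. Since $T^{1/4}(b/T)^{3/2}\to0$, expanding each characteristic function to second order gives the claim. ∎

## B Useful lemmas on the factors and the loadings

Assumptions 1–4 hold throughout this section. Let $\Lambda_S$ have rows $\lambda_\ell^\top$, $\ell\in S$, and define
$$\Sigma_F=\mathbb E[f_tf_t^\top],\qquad Z=\widehat C-\frac{\Lambda_A\Sigma_F\Lambda_B^\top}{\sqrt{|A||B|}},\qquad H_S=\frac1{|S|}\sum_{\ell\in S}\widehat\omega_{S\ell}\lambda_\ell^\top .$$

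**Lemma B.1.** *We have $\mathbb E\|Z\|^2\lesssim1/T+\kappa$. With probability $1-O(1/T)$, the matrices $H_S$ and $H_S^{-1}$ are bounded, and $\widehat\mu_{S\ell}=H_S^{-1}\widehat\omega_{S\ell}$ satisfies*
$$\max_\ell\|\widehat\mu_{S\ell}\|\lesssim1,\qquad |S|^{-1}\sum_{\ell\in S}\|\widehat\mu_{S\ell}-\mu_{S\ell}\|^2\lesssim\|Z\|^2.$$

*Proof.* By (A.1), $\mathbb E\|Z-\mathbb EZ\|^2\lesssim1/T$. The numbers $\mathbb E[x_{\ell t}x_{kt}]-\lambda_\ell^\top\Sigma_F\lambda_k$ are bounded, and their mean absolute value over $A\times B$ is $O(\kappa)$. Hence $\|\mathbb EZ\|^2\lesssim\kappa\to0$. By Chebyshev's inequality, $\|Z\|$ is below any fixed constant with probability $1-O(1/T)$.

The matrix $U_S=|S|^{-1/2}\Lambda_S\Sigma_S^{-1/2}$ has orthonormal columns, and
$$\widehat C-Z=U_A\big(\Sigma_A^{1/2}\Sigma_F\Sigma_B^{1/2}\big)U_B^\top,$$
where the middle matrix has a bounded inverse. The $(R+1)$th singular value of $\widehat C$ is at most $\|Z\|$. It follows that $\|(I-\widehat U_S\widehat U_S^\top)U_S\|\lesssim\|Z\|$. If $O$ is the orthogonal polar factor of $\widehat U_S^\top U_S$, then $\|\widehat U_SO-U_S\|\lesssim\|Z\|$.

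Projection on a centered ball is 1-Lipschitz and commutes with $O$. Therefore
$$|S|^{-1}\sum_{\ell\in S}\|O^\top\widehat\omega_{S\ell}-\pi_{S\ell}\Sigma_S^{-1/2}\lambda_\ell\|^2\lesssim\|Z\|^2.$$
So $O^\top H_S$ is within $O(\|Z\|)$ of $\Sigma_S^{-1/2}|S|^{-1}\sum_\ell\pi_{S\ell}\lambda_\ell\lambda_\ell^\top$, which has a bounded inverse because $\pi_{S\ell}\gtrsim1$. The claims follow from $\widehat\mu_{S\ell}=(O^\top H_S)^{-1}O^\top\widehat\omega_{S\ell}$. ∎

Multiplying each $\widehat f_t^S$ by $H_S^{-1}$, while keeping the indicator in (4) unchanged, leaves $\widehat g(d)^\top\widehat w^A$ unchanged. From now on we make this normalization, so that
$$\widehat w^S=w+\widehat\varepsilon^S,\qquad \widehat\varepsilon^S=|S|^{-1}\sum_{\ell\in S}\widehat\mu_{S\ell}e_{\ell},\qquad \widehat v:=y-\theta(d)^\top\widehat w^A=u-\theta(d)^\top\widehat\varepsilon^A.$$
For a new observation, Assumptions 1 and 2 give
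$$P[\|\widehat w^A\|^6+\|\widehat w^B\|^6+\widehat v^6\mid d]\lesssim1,\tag{B.1}$$
$$\|P[\widehat w^B\widehat w^{A\top}\mid d]-\Gamma(d)\|+\|P[\widehat w^B\widehat v\mid d]\|+\|P[\widehat\varepsilon^A\mid d]\|\lesssim\kappa.\tag{B.2}$$
Write $1_j=1\{d\in I_j\}$, $M_j=P[1_j\widehat w^B\widehat w^{A\top}]$ and $p^*(z)=\sup_{|x-z|\le h}p(x)$.

**Lemma B.2.** *Outside a further event whose probability is smaller than any power of $1/T$, for all $j$,*
$$P1_j\asymp\frac1J,\qquad \int_{I_j}p^*\lesssim\frac1J,\qquad \|\widetilde M_j-M_j\|\le\frac{T^{-\delta/2}}J,\qquad \|\widetilde M_j^{-1}\|\lesssim J.$$

*Proof.* Cut $\mathbb R$ into $10J$ intervals of equal probability, called cells. Since $n/J\asymp T^{2\delta}$, (A.1) with large $q$ and a union bound show that every cell contains between $n/(20J)$ and $n/(5J)$ observations of $\mathcal T_{-1}$, with the stated probability. The closure of $I_j$ contains at least $n/J-1$ observations, and its interior contains at most $n/J+1$. Hence $3/(10J)\le P1_j\le24/(10J)$.

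Applying Hölder's inequality to the derivative of $p^{1/3}$ gives
$$p^*(z)\lesssim p(z)+h^2\int_{z-h}^{z+h}|p'/p|^3p.$$
Thus $\int_{I_j}p^*\lesssim P1_j+h^3\lesssim1/J$.

Now condition on $\mathcal T_{-1}$. By (B.1), the truncation in (4) changes the mean by $O(T^{-\delta}/J)$. By (A.1), the $q$th central moment of each entry of $\widetilde M_j$ is at most a constant times
$$n^{-q}\big\{(n/J)^{q/2}+(n/J)T^{\delta(q-2)}\big\}\lesssim(T^{-\delta}/J)^q.$$
Markov's inequality with large $q$ and a union bound give the third claim. The fourth follows because $M_j=\int_{I_j}\Gamma p+O(\kappa/J)$ and $\Gamma\succeq I/C$. ∎

We work on the events of these two lemmas. Let $\mathbb E_*$ be the expectation given $\mathcal T_{-1}$ and $\mathcal T_0$, and let $\|Y\|_*=(\mathbb E_*\|Y\|^2)^{1/2}$. In panels we also condition on the types. Since $N\le T^C$, the events then hold for all units at once with probability $1-O(1/T)$.

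Let $l_j$ be the length of $I_j\cap[-1,2]$, so that $\sum_jl_j=3$. Define
$$D_{jk}=I-\widetilde M_j^{-1}\mathbb P_k[1_j\widehat w^B\widehat w^{A\top}],\qquad W_{jk}=D_{jQ}\cdots D_{j,k+1}\widetilde M_j^{-1},$$
$$\zeta_j=\sum_{k=1}^QW_{jk}\,\mathbb G_k[1_j\widehat w^B\widehat v].$$

**Lemma B.3.**

*(i) For $z\in I_j\cap[-1,2]$, we have $\widehat\theta_j=\theta(z)+\eta(z)+\zeta_j$ with $\|\eta(z)\|_*\lesssim l_j+\kappa+T^{-Q\delta/2}$.*

*(ii) Let the vectors $a_j$ be independent of $\mathcal T_1,\dots,\mathcal T_Q$ under $\mathbb E_*$. Then*
$$\Big\|\sum_ja_j^\top\zeta_j\Big\|_*^2\lesssim\frac JT\sum_j\|a_j\|_*^2.$$
*For the part of $\zeta_j$ with $k<Q$, the bound holds with an extra factor $T^{-\delta}$.*

*(iii) Under Assumption 5, for such vectors $a_{ij}$,*
$$\Big\|\frac1N\sum_{i,j}a_{ij}^\top\zeta_{ij}\Big\|_*^2\lesssim\Big(\frac1N+\frac1{|A|}\Big)\frac J{NT}\sum_{i,j}\|a_{ij}\|_*^2.$$

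*Proof.* By Lemma B.2 and (A.1), $\|D_{jk}\|_*\lesssim T^{-\delta/2}+\sqrt{J/T}\lesssim T^{-\delta/2}$. The $D_{jk}$ are conditionally independent across $k$. Hence
$$\|D_{jQ}\cdots D_{j1}\|_*\lesssim T^{-Q\delta/2},\qquad \|W_{jk}\|_*\lesssim JT^{-(Q-k)\delta/2}.$$
Moreover, $W_{jk}$ does not involve $\mathcal T_k$. Solving the recursion (5) gives
$$\widehat\theta_j-\theta(z)=-D_{jQ}\cdots D_{j1}\theta(z)+\sum_{k=1}^QW_{jk}\,\mathbb P_k\big[1_j\widehat w^B\{\widehat v+\widehat w^{A\top}(\theta(d)-\theta(z))\}\big].$$
We have $\|P[1_j\widehat w^B\widehat v]\|\lesssim\kappa/J$, and $\|\theta(d)-\theta(z)\|\lesssim l_j$ on the bin. Also,
$$\big\|\mathbb P_k[1_j\|\widehat w^B\|\|\widehat w^A\|]\big\|_*\lesssim1/J+(TJ)^{-1/2}\lesssim1/J.$$
Together these prove (i).

For (ii), fix $k$ and condition on everything except $\mathcal T_k$. The $k$th term is $\mathbb G_k[\phi(d)^\top\widehat w^B\widehat v]$, where $\phi=W_{jk}^\top a_j$ on $I_j$. By (A.1) and (B.1), its conditional second moment is $O(T^{-1}\int\|\phi\|^2p)$. Since the bins are disjoint and $W_{jk}$ is independent of $a_j$,
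$$\mathbb E_*\int\|\phi\|^2p\lesssim JT^{-(Q-k)\delta}\sum_j\|a_j\|_*^2.$$
Summing over the fixed number of values of $k$ proves (ii).

For (iii), the $k$th term is $\mathbb G_k$ applied to
$$\frac1N\sum_i\phi_i(d_i)^\top\widehat w_i^Bu_i-\frac1N\sum_i\phi_i(d_i)^\top\widehat w_i^B\,\theta_i(d_i)^\top\widehat\varepsilon^A.$$
By Assumption 5(ii), the first average has second moment $O(N^{-2}\sum_i\int\|\phi_i\|^2p_i)$. Assumption 5(iii) gives $P[\|\widehat\varepsilon^A\|^4\mid d_i]\lesssim|A|^{-2}$. By the Jensen and Cauchy–Schwarz inequalities, the second average therefore has second moment $O((N|A|)^{-1}\sum_i\int\|\phi_i\|^2p_i)$. We conclude as in (ii). ∎

Let $\mathcal K_j(x)=\int_{I_j}K_h'(x-z)\,dz$. Summation by parts in (6) gives $\widehat g=\sum_j\mathcal K_j\widehat\theta_j$. On $[0,1]$ we thus have $\widehat g-\theta'=g_1+g_2$, where
$$g_1=K_h*\theta'-\theta'+K_h'*\eta,\qquad g_2=\sum_j\mathcal K_j\zeta_j.$$
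Set
$$\vartheta_T=\int\|K_h*\theta'-\theta'\|^2p+\frac{1/J+\kappa^2}{h^2}.$$
This quantity is bounded by Assumption 4. It tends to zero for a fixed unit if $\sqrt T\kappa\to0$.

**Lemma B.4.**

*(i) We have*
$$\sum_j\int\mathcal K_j^2p\lesssim\frac1{Jh^3},\qquad \mathbb E_*\int\|g_1\|^2p\lesssim\vartheta_T,\qquad \mathbb E_*\int\|g_2\|^2p\lesssim\frac1{Th^3}.$$

*(ii) If $m$ is admissible, then $\|\int g_1^\top m\|_*\lesssim b_T$. Moreover, $\int g_2^\top m=\sum_ja_j^\top\zeta_j$, where $a_j=-\int_{I_j}K_h*m'$ and $J\sum_j\|a_j\|^2\lesssim1$.*

*(iii) $\|P[\widehat g(d)^\top\widehat\varepsilon^A]\|_*\lesssim\kappa$.*

*Proof.* (i) On $[0,1]$, $|\mathcal K_j|\lesssim l_j/h^2$. Also,
$$\int|\mathcal K_j|p\lesssim h^{-1}\int_{I_j}p^*\lesssim\frac1{hJ}.\tag{B.3}$$
Multiplying these bounds and summing over $j$ gives the first claim. The third follows from Lemma B.3(ii), applied at each $x$ to each coordinate of $g_2(x)$. For the second, the Cauchy–Schwarz inequality and $Q\delta\ge2$ give
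$$\mathbb E_*\int\|K_h'*\eta\|^2p\lesssim\frac1{h^2}\int\|\eta\|_*^2\,p^*\lesssim\frac1{Jh^2}\sum_j(l_j^2+\kappa^2+T^{-2})\lesssim\frac{1/J+\kappa^2}{h^2}.$$

(ii) Integration by parts gives the formula for $a_j$, as well as $\int(K_h'*\eta)^\top m=-\int\eta^\top(K_h*m')$. Let $\varsigma=m'/p$ and $\chi_j(x)=\int_{I_j}K_h(z-x)\,dz$. Then $\chi_j\ge0$, $\sum_j\chi_j=1$ and $\int\chi_jp\le\int_{I_j}p^*\lesssim1/J$. Put $\bar a_j=\int_{I_j}K_h*\|m'\|=\int\|\varsigma\|\chi_jp$. Hölder's inequality yields
$$\sum_j\bar a_j\lesssim1,\qquad \max_j\bar a_j\lesssim J^{-2/3},\qquad J\sum_j\bar a_j^2\lesssim\int\|\varsigma\|^2p.\tag{B.4}$$
This proves the bound on the $a_j$. It also gives
$$\Big\|\int(K_h'*\eta)^\top m\Big\|_*\lesssim\sum_j\bar a_j(l_j+\kappa+1/T)\lesssim J^{-2/3}+\kappa.$$

It remains to bound the smoothing bias. Let $F(z)=\int\theta'(x)^\top m(x+z)\,dx$, so that
$$\int(K_h*\theta'-\theta')^\top m=\int K(z)\{F(hz)-F(0)\}\,dz.$$
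Since $\sup p\le\int|p'|\lesssim1$, we have $\|m'\|_{L^2}\lesssim1$. Hence $F'(z)=\int\theta'(x)^\top m'(x+z)\,dx$ is bounded and continuous. With $F_1=F'-F'(0)$,
$$|F_1(2z)-2F_1(z)|=\Big|\int\{\theta'(x-z)-\theta'(x)\}^\top\{m'(x+z)-m'(x)\}\,dx\Big|\lesssim|z|^{\nu-1}.$$
As $F_1$ is bounded and $\nu<2$, telescoping gives
$$|F_1(z)|\lesssim\sum_{k\ge0}2^{-k}|2^kz|^{\nu-1}\lesssim|z|^{\nu-1}.$$
So $|F(z)-F(0)-zF'(0)|\lesssim|z|^\nu$. Since $K$ is symmetric, the smoothing bias is $O(h^\nu)$.

(iii) By (B.2) and part (i), the contribution of $\theta'+g_1$ is $O(\kappa)$. That of $g_2$ is $\sum_jP[\mathcal K_j(d)\widehat\varepsilon^A]^\top\zeta_j$, with coefficients of size $O(\kappa/(hJ))$ by (B.3). Lemma B.3(ii) bounds its second moment by a constant times $\kappa^2/(Th^2)\lesssim\kappa^2$. ∎

**Lemma B.5.** *For a fixed unit and $m=m_i$, uniformly on the events above,*
$$\sqrt T\,\Big\|\int g_2^\top m-\mathbb G_Q[r(d)^\top\widehat w^B\widehat v]\Big\|_*\to0.$$
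*The left side is bounded uniformly over units.*

*Proof.* By Lemmas B.3(ii) and B.4(ii), the terms with $k<Q$ contribute $O(T^{-\delta/2})$ to the left side. The term $k=Q$ is $\mathbb G_Q[\widetilde r(d)^\top\widehat w^B\widehat v]$, where $\widetilde r=(\widetilde M_j^{-1})^\top a_j$ on $I_j$. The integral $\int\|\widetilde r-r\|^2p$ is bounded by (B.4). By (A.1) and (B.1), it suffices to show that it tends to zero.

For $\phi\in L^2(p)$, define $\Pi_h\phi=(P1_j)^{-1}\int_{I_j}K_h*(\phi p)$ on $I_j$. Define $\Pi_0$ in the same way without the convolution. The last inequality in (B.4) holds for every $\varsigma\in L^2(p)$, so these operators are uniformly bounded on $L^2(p)$.

Suppose that $\phi$ is continuous with compact support in $\{p>0\}$. Then $K_h*(\phi p)\to\phi p$ uniformly. The density is bounded below near the support of $\phi$, so the bins there have length $O(1/J)$. Hence $\Pi_h\phi$ and $\Pi_0\phi$ converge uniformly to $\phi$. Such functions are dense, so both converge to $\phi$ in $L^2(p)$ for every $\phi\in L^2(p)$. The convergence is uniform over the partitions allowed by Lemma B.2.

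Let $\widetilde\Gamma=\widetilde M_j^\top/P1_j$ on $I_j$. Then $\widetilde\Gamma=\Pi_0\Gamma+O(T^{-\delta/2}+\kappa)$ is bounded, has a bounded inverse, and converges to $\Gamma$ in $L^2(p)$, hence in $L^6(p)$. Since $\widetilde r=-\widetilde\Gamma^{-1}\Pi_h\varsigma$,
$$\|\widetilde r-r\|\lesssim\|\Pi_h\varsigma-\varsigma\|+\|\widetilde\Gamma-\Gamma\|\,\|\varsigma\|.$$
The right side tends to zero in $L^2(p)$ because $\varsigma\in L^3(p)$. ∎

## C Proof of Theorem 1

For one labeling of the folds,
$$\begin{aligned}\mathbb P_{Q+1}[\widehat g(d)^\top\widehat w^A]-\Delta_i={}&\mathbb G_{Q+1}[\theta'(d)^\top\widehat w^A]+\int g_2^\top m+\mathcal U\\&+\mathbb G_{Q+1}[g_1(d)^\top\widehat w^A]+\int g_1^\top m+P[\widehat g(d)^\top\widehat\varepsilon^A],\end{aligned}\tag{C.1}$$
where $\mathcal U=\sum_j\mathbb G_{Q+1}[\mathcal K_j(d)\widehat w^A]^\top\zeta_j$.

The first two terms are $O_2(T^{-1/2})$ by (A.1) and Lemmas B.3(ii) and B.4(ii). By (A.1) and Lemma B.4(i),
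$$\sum_j\|\mathbb G_{Q+1}[\mathcal K_j(d)\widehat w^A]\|_*^2\lesssim\frac1{TJh^3},\tag{C.2}$$
so Lemma B.3(ii) gives $\mathcal U=O_2((T^2h^3)^{-1/2})$. By Lemma B.4, the fourth term is $O_2(\sqrt{\vartheta_T/T})$ and the last two are $O_2(b_T)$. All constants are uniform, which proves (i).

Now suppose that $\sqrt Tb_T\to0$. The second line of (C.1) is then $o_2(T^{-1/2})$, and Lemma B.5 applies to the second term. By Lemma B.1,
$$\|\widehat\varepsilon^S-\varepsilon^S\|\lesssim\|Z\|\Big(|S|^{-1}\sum_{\ell\in S}e_\ell^2\Big)^{1/2},\qquad \mathbb E\|Z\|^2\to0.$$
By (A.1) and Assumption 2(ii), replacing $\widehat\varepsilon^S$ by $\varepsilon^S$ in the two leading terms therefore costs $o_2(T^{-1/2})$.

Across the relabelings, each fold serves once as $\mathcal T_Q$ and once as $\mathcal T_{Q+1}$. The leading terms thus average to the mean of $\psi_{it}$ over all folds. Only $O(\sqrt T)$ dates are omitted, so this mean differs from the full sample mean by $O_2(T^{-3/4})$. Writing $\bar{\mathcal U}_i$ for the mean of $\mathcal U$ over the relabelings, we obtain
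$$\widehat\Delta_i-\Delta_i=\frac1T\sum_{t=1}^T\psi_{it}+\bar{\mathcal U}_i+o_2(T^{-1/2}).\tag{C.3}$$

If $Th^3\to\infty$, then $\bar{\mathcal U}_i=o_2(T^{-1/2})$. Since $\mathbb E|\psi_{it}|^3\lesssim1+\int\|r\|^3p\lesssim1$, Lemma A.1 completes the proof of (ii).

In (iii), the difference between the two influence functions is bounded in $L^3$ and tends to zero in probability. It therefore tends to zero in $L^2$, and (A.1) concludes. ∎

## D Proof of Theorem 2

### Proof of (i)

Date $t$ is at least $\sqrt T/2$ dates away from $\mathcal T_{-1},\dots,\mathcal T_Q$. Given the types, we may therefore take it to be independent of these folds. Write
$$\begin{aligned}\widehat\Delta_t-\Delta_t={}&\frac1N\sum_i\big(\theta_i'(d_{it})^\top w_{it}-\Delta_t\big)+\Big(\frac1N\sum_i\widehat g_i(d_{it})\Big)^\top\widehat\varepsilon_t^A\\&+\frac1N\sum_i(\widehat g_i-\theta_i')(d_{it})^\top w_{it}.\end{aligned}\tag{D.1}$$
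Lemma B.4(i) and dominated convergence over the types give
$$\frac1N\sum_i\int\|\widehat g_i-\theta_i'\|^2p_i=o_P(1).\tag{D.2}$$

By (D.2), Assumption 6 and the conditional law of large numbers, $N^{-1}\sum_i\widehat g_i(d_{it})=\bar g_t+o_P(1)$. Assumption 6(i) and Lemma B.1 give $\varepsilon_t^A=O_P(|A|^{-1/2})$ and $\widehat\varepsilon_t^A-\varepsilon_t^A=o_P(|A|^{-1/2})$. The second term of (D.1) is thus $\bar g_t^\top\varepsilon_t^A+o_P(|A|^{-1/2})$.

For the third term, condition on the types, on $f_t$ and on $\mathcal T_{-1},\dots,\mathcal T_Q$. Its summands are then independent. By Assumption 6(ii) and (D.2), its conditional variance is $o_P(1/N)$. Its conditional mean is
$$\frac1N\sum_i\int(\widehat g_i-\theta_i')^\top m_{it}.$$
Apply Lemma B.4(ii) to $m_{it}/C(f_t)$, and then Lemma B.3(iii). This shows that the conditional mean is
$$C(f_t)\,O_P\Big(b_T+T^{-1/2}\big(N^{-1/2}+|A|^{-1/2}\big)\Big).$$
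The expansion follows. The normal limit follows from the central limit theorem for i.i.d. variables, applied given $f_t$.

Under serial independence no coupling is needed. The second moment bounds above then hold given $f_t$, with constants that depend on $f_t$ only through $C(f_t)$. For $h=T^{-1/3}$ they give $\widehat\Delta_t-\Delta_t=O_P(N^{-1/2}+|A|^{-1/2}+b_T)$ conditionally on $f_t$, uniformly over the models in Theorem 3(ii).

### Proof of (ii)

Average (C.3) over $i$. Given the types, $T$ times the second moment of the last remainder is bounded, and it tends to zero for each value of $\tau_i$. By Jensen's inequality and dominated convergence, the average remainder is $o_2(T^{-1/2})$.

By (C.2) and Lemma B.3(iii),
$$\frac1N\sum_i\bar{\mathcal U}_i=O_2\Big(\Big\{\frac{1/N+1/|A|}{T^2h^3}\Big\}^{1/2}\Big)=o_2\big(N^{-1/2}+T^{-1/2}\big).$$
Here we used $|A|Th^3\to\infty$ and $T^2h^3\to\infty$, the latter being implied by $Jh^2\to\infty$. This proves the expansion.

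Since $TV$ is bounded away from zero, Lemma A.1 shows that, given the types, the characteristic function of $V^{-1/2}T^{-1}\sum_t\bar\psi_t$ is
$$\exp\{-x^2\omega^2/(2TV)\}+o_P(1).$$
The variable $V^{-1/2}N^{-1}\sum_i(\Delta_i-\Delta)$ depends only on the types. Its characteristic function is $\exp\{-x^2{\rm var}(\Delta_i)/(2NV)\}+o(1)$. Iterated expectations give the limit $\exp(-x^2/2)$ for the sum. ∎

## E Proof of Theorem 3

We use the two-point argument. Suppose that two laws, or two mixtures of laws, are at total variation distance at most $1/2$, and that their targets differ by $2a$. Then any estimator errs by at least $a$ with probability at least $1/4$ under one of them.

Fix a smooth density $p_0$ that satisfies Assumption 3(i) and equals a constant $c_0>0$ on $[1/4,3/4]$. Unless stated otherwise, $\lambda_\ell=1$, $e_{\ell t}=0$, and the $u_{it}$ are independent standard normal variables.

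### A construction common to both parts

Take a nonzero smooth function $\phi$ with compact support in $(0,1)$. Cut $[1/4,3/4]$ into $M$ cells of length $h=1/(2M)$. Let $\phi_j$ and $\dot\phi_j$ be $\phi$ and $\phi'$ composed with the increasing affine map from cell $j$ onto $[0,1]$. For $\tau\in\{-1,1\}^M$ and a small constant $c_1$, set
$$\theta_\tau=c_1h^{s_1}\sum_j\tau_j\phi_j,\qquad p_\tau=p_0\Big(1+c_1h^{s_2}\sum_j\tau_j\dot\phi_j\Big).$$
Since $\min(h^{s-1},|z|h^{s-2})\le|z|^{s-1}$ for $s\in[1,2]$, these functions satisfy the bounds in Assumption 3. Also,
$$\int\theta_\tau'\,p_{\pm\tau}=\pm c_2h^\nu,\qquad c_2=\frac{c_0c_1^2}2\int\phi'^2.\tag{E.1}$$

Fix numbers $f_1,\dots,f_T\in\{1,2\}$ and a set $\mathcal S$ of $n_1$ dates. Define laws $P_+$ and $P_-$ for one unit as follows. Draw $\tau$ uniformly. Given $\tau$, draw the $d_t$ independently, from $p_{\pm\tau}$ if $t\in\mathcal S$ and from $p_0$ otherwise. Set $y_t=f_t\theta_\tau(d_t)+u_t$.

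Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We claim that
$$H^2(P_+,P_-)\lesssim c_1^4\,n_1Th^{2\nu+3}\qquad\text{if } n_1h^3\lesssim1\lesssim Th.\tag{E.2}$$

To prove this, replace $\tau$ by $-\tau$ under $P_-$. The treatments then have the same law under $P_+$ and $P_-$. Given the treatments, the $\tau_j$ are independent with means $\tanh S_j$, where
$$S_j=\sum_{t\in\mathcal S}{\rm artanh}\big(c_1h^{s_2}\dot\phi_j(d_t)\big).$$
The outcomes in different cells are therefore conditionally independent.

Let $v_j$ collect the values $f_tc_1h^{s_1}\phi_j(d_t)$ over the dates with $d_t$ in cell $j$, and let $n_\pm$ be the densities of $\mathcal N(\pm v_j,I)$. The two conditional densities of the outcomes in cell $j$ have sum $n_++n_-$ and difference $(n_+-n_-)\tanh S_j$. Their squared Hellinger distance is at most
$$S_j^2\int\frac{(n_+-n_-)^2}{n_++n_-}\le2S_j^2H^2(n_+,n_-)\le2S_j^2\|v_j\|^2.$$
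As $H^2$ is subadditive over products, $H^2(P_+,P_-)\le2\sum_j\mathbb E[S_j^2\|v_j\|^2]$.

Given $\tau$, the summands of $S_j$ are independent. Because $\int\dot\phi_jp_0=0$, their means and second moments are both $O(c_1^2h^{2s_2+1})$. Using $n_1h^3\lesssim1$, we get $\mathbb E[S_j^2\mid\tau]\lesssim c_1^2n_1h^{2s_2+1}$, and the same holds with one summand removed.

Next, $\|v_j\|^2\lesssim c_1^2h^{2s_1}\sum_t1\{d_t\in\text{cell }j\}$. Separating the date-$t$ summand of $S_j$ from the others gives
$$\mathbb E[S_j^2\|v_j\|^2]\lesssim c_1^4h^{2s_1}\,n_1h^{2s_2+1}(1+Th).$$
Summing over the $1/(2h)$ cells proves (E.2). Recall that total variation distance is at most $H$.

### Proof of (i)

It suffices to obtain each of the three terms separately. Let $\theta_0$ be smooth, supported in $[-1,2]$ and equal to $x$ on $[0,1]$.

For the first term, take $f_t=1$, $d_t\sim p_0$ and $\theta=\pm c_1T^{-1/2}\theta_0$. The Kullback–Leibler divergence is at most $2c_1^2$, and the AMEs are $\pm c_1T^{-1/2}$.

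The second term matters only if $\nu\le3/2$. Take $f_t=1$, $\mathcal S=[T]$ and $h\asymp T^{-2/(2\nu+3)}$. The conditions of (E.2) hold, so $H^2\lesssim c_1^4$. By (E.1), the AMEs are $\pm c_2h^\nu$.

For the third term, take independent $f_t^\circ\sim\mathcal N(1,1)$, $e_t^\circ\sim\mathcal N(0,\kappa)$, $u_t^\circ\sim\mathcal N(0,1)$ and $d_t\sim p_0$. Set
$$x_{\ell t}=f_t^\circ+e_t^\circ,\qquad y_t=\theta_0(d_t)f_t^\circ+u_t^\circ.$$
With factor $f_t^\circ$ and errors $e_{\ell t}=e_t^\circ$, the assumptions hold and the AME is $1$. The same data also satisfy the assumptions with
$$f_t=f_t^\circ+e_t^\circ,\qquad e_{\ell t}=0,\qquad \theta=\frac{2\theta_0}{2+\kappa},\qquad u_t=y_t-\theta(d_t)f_t,$$
since $\mathbb E[f_tu_t\mid d_t]=0$. The AME is now $2/(2+\kappa)$, which differs from $1$ by at least $\kappa/3$.

### Proof of (ii)

Let the types $\tau_i$ be uniform on $\{-1,1\}^M$, with $\theta_i=\theta_{\tau_i}$. Let the factors be i.i.d., equal to $2$ with probability $1/(10T)$ and to $1$ otherwise. Given the types and factors, the treatments are independent. Their density is $p_{\pm\tau_i}$ when the factor is $2$ and $p_0$ when it is $1$.

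Both models satisfy the assumptions, because $p_i$, $m_i$, $p_{it}$ and $m_{it}$ are bounded nonnegative combinations of $p_0$ and $p_{\pm\tau_i}\asymp p_0$. By (E.1), $\Delta_t=\pm2c_2h^\nu$ when $f_t=2$.

Given $f_t=2$, all other factors equal $1$ with probability at least $9/10$. On that event, the units are $N$ independent draws from $P_\pm$ with $\mathcal S=\{t\}$. Take $h\asymp(NT)^{-1/(2\nu+3)}$. Then $Th\gtrsim1$ because $N\le T^4$. By (E.2), the squared Hellinger distance between the product laws is $O(c_1^4NTh^{2\nu+3})=O(c_1^4)$. For small $c_1$, the total variation distance given $f_t=2$ is below $1/2$. ∎

## F Proofs of the propositions

### Proof of Proposition 1

Let $Y_g$ be $T_1^{-1/2}$ times the sum of $\psi_{it}$ over piece $g$. Then $\mathbb EY_g^2=\sigma_i^2+o(1)$ and $\mathbb E|Y_g|^3\lesssim1$. For $a>0$, $\rho$-mixing gives
$${\rm var}\Big(G^{-1}\sum_g\min(Y_g^2,a)\Big)\lesssim a^2/G,$$
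while $\mathbb E(Y_g^2-a)_+\lesssim a^{-1/2}$. Also, $G^{-1}\sum_gY_g=o_P(1)$. So the sample variance of the $Y_g$ is $\sigma_i^2+o_P(1)$.

By (C.3), $\sqrt{T_1}$ times the estimation error on piece $g$ is $Y_g+o_2(1)$. The exceptional events have total probability $O(G/T_1)\to0$. Hence $\widehat\sigma_i-\sigma_i=o_P(1)$.

The same argument applies to $\bar\psi_t$ given the types. With the expansion in Theorem 2(ii), it yields $\widehat\Omega^{1/2}=\omega+o_P(1+\sqrt{T_1/N})$. The bounds on (C.1) give $N^{-1}\sum_i(\widehat\Delta_i-\Delta_i)^2=o_P(1)$. Therefore $\widehat V-V=o_P(1/N+1/T)$.

Finally, (D.2), Assumption 6 and $\widehat\varepsilon_t^A=o_P(1)$ give
$$\frac1N\sum_i\big(\widehat g_i(d_{it})^\top\widehat w^A_{it}-\theta_i'(d_{it})^\top w_{it}\big)^2=o_P(1).$$
Hence $\widehat\sigma_t-\sigma_t=o_P(1)$. ∎

### Proof of Proposition 2

Lemma B.1 is unchanged. Since $\varphi(d_{it})$ is bounded, (B.1) and (B.2) hold for $\widehat{\mathbf w}^S$, with $\Gamma$ replaced by $\mathbb E[\mathbf w\mathbf w^\top\mid d]$. With one bin, the truncation bias in (4) is $O(T^{-\delta})$ and the $q$th central moments are $O(T^{-q/2})$. The bounds on $\widetilde M$ in Lemma B.2 therefore hold with $J=1$.

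The proof of Lemma B.3 now applies with $J=1$ and no approximation error. It gives parts (ii) and (iii) of that lemma, and
$$\widehat\gamma_i-\gamma_i=\eta_i+\zeta_i,\qquad \|\eta_i\|_*\lesssim\kappa+T^{-Q\delta/2}.$$
Since $\widetilde M=\mathbb E[\mathbf w\mathbf w^\top]+O(T^{-\delta/2}+\kappa)$, we also have, uniformly in $i$,
$$\zeta_i=\mathbb E[\mathbf w\mathbf w^\top]^{-1}\mathbb G_Q[\widehat{\mathbf w}^B\widehat v]+o_2(T^{-1/2}).$$

Let $\widehat{\mathbf z}$ be $\mathbf z$ built from $\widehat f^A$. Then $P\widehat{\mathbf z}=\mathbb E\mathbf z+O(\kappa)$, and independence of the folds gives
$$\widehat\gamma_i^\top\mathbb P_{Q+1}\widehat{\mathbf z}-\Delta_i=\mathbb G_{Q+1}[\gamma_i^\top\widehat{\mathbf z}]+\mathbb E[\mathbf z]^\top\zeta_i+O_2(\kappa+1/T).$$
As in Appendix C, this yields (C.3) without $\bar{\mathcal U}_i$, uniformly in $i$. The results for $\Delta_i$ and $\Delta$ follow as before.

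For $\Delta_t$, use (D.1). Since $N^{-1}\sum_i\|\widehat\gamma_i-\gamma_i\|=o_P(1)$, the second term is again $\bar g_t^\top\varepsilon_t^A+o_P(|A|^{-1/2})$. The third term is $N^{-1}\sum_i\mathbf z_{it}^\top(\eta_i+\zeta_i)$. By Lemma B.3(iii) with $a_{i1}=\mathbf z_{it}$, it is
$$O_P\Big(\kappa+T^{-Q\delta/2}+T^{-1/2}\big(N^{-1/2}+|A|^{-1/2}\big)\Big)=o_P\big(N^{-1/2}+|A|^{-1/2}\big).\qquad∎$$
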